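# Distributed Small-Signal Stability Conditions with Near-Optimal Communication for Radial Inverter-Based Microgrids

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed stability conditions let each part of a microgrid check a local inequality, but they reject many stable designs. This paper asks how much neighbors must communicate to remove that conservativeness. The state matrix is scaled to have norm at most one. A test must reject every network with a growing mode and accept every network with resolvent stability margin $\varepsilon$. For two microgrids of any size coupled through $p$ signals, $O(p^2/\varepsilon)$ bits suffice, and this order is necessary for general linear models. Order $1/\varepsilon$ is already necessary for droop-controlled microgrids joined by one tie line, even with interaction and randomization. On a radial network of maximum degree $\Delta$, one message of $O(p^2\varepsilon^{-1}\log(2\Delta/\varepsilon))$ bits per line suffices, whatever the number of buses. The conditions allow losses, loads, unbalance, line dynamics and unstable subsystems. With longer messages they extend to the time-periodic three-phase model. The radial assumption cannot be dropped, because meshed droop-controlled microgrids can require order $1/\varepsilon^2$ bits on a line.

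## Nomenclature

| Symbol | Meaning |
|---|---|
| $\delta,\omega,v$ | Inverter angle, frequency and voltage amplitude |
| $m_p,m_q,\tau$ | Droop gains and filter time constant |
| $A$ | State matrix of the linearized network |
| $p$ | Bound on the number of signals shared by two neighbors |
| $h,\Delta$ | Depth and maximum degree of a radial network |
| $\Gamma,Z$ | Test contour and number of modes inside it |
| $\varepsilon,\mu(s)$ | Constant and frequency-dependent margins |
| $\Pi_e,\nu_i$ | Multiplier on edge $e$ and index of component $i$ |
| $X[w]$ | Hermitian form $w^HXw$ |

## I. Introduction

A central eigenvalue study needs every model in a network and must be repeated after each change. This is a poor fit for microgrids whose parts have different owners. Nandanoori, Kundu, Du, Tuffner and Schneider [1] derived stability conditions for lossy, unbalanced microgrids that are checked one pair of buses at a time. On the IEEE 34-bus feeder they found the conditions conservative, by an amount that varies with conductor type, inverter size and location.

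Their findings raise two questions. Can the conservativeness be removed while the checks stay local? If so, how much must neighbors tell each other? This paper answers both for radial networks, up to a logarithmic factor. For two networked microgrids the answer is exact up to a constant factor.

### A. Review of Relevant Works

The conditions of [1] extend those of [2]. Later work uses loop shifting and frequency-dependent multipliers [3], [4], and the best multiplier in a given class can be found by semidefinite programming [5]. These conditions are sufficient only. Hallinan and Lestas [6] show that a stable grid often has unstable subsystems, which complicates decentralized Nyquist tests, and address this by a loop transformation. Exact criteria are available for special models, such as networks with uniform $R/X$ and droop ratios [7]; see [8] for a comparison.

Closest in aim is the work of Peng and Liu [9], who identify the best certificate obtainable from a given set of reported information. Here the content of the report is free and its length is minimized. To the author's knowledge, matching bounds on this length have not appeared before.

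Several tools used below are established:

- Quadratic separators are exact for a loop of two systems [10]. Forms that cancel across edges appear in [11].
- Positive semidefinite matrices split along trees [12], a fact applied to network robustness in [13].
- Combining a frequency-wise condition with a winding number is the idea of the $\nu$-gap [14].
- Describing a linear system with finitely many bits goes back to [15]. Coding increments to save a logarithm appears in [16].
- The notion of a distributed test follows proof labeling schemes [17]. The lower bounds use the cut-and-paste method of communication complexity.

### B. Summary of Contributions

All results concern linearized models, with the normalization and margin of Section II-C. All costs are worst-case.

1. Under local inequalities, the number of unstable modes is a sum of locally computed integers. No subsystem has to be stable (Theorem 1).
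2. On a radial network, one pass toward the root constructs these inequalities whenever the margin is at least $\varepsilon$. The message length has a bound independent of the number of buses and of the model orders. For two microgrids it is $O(p^2/\varepsilon)$ (Theorem 2). Corollary 1 treats time-periodic models.
3. Every test needs order $1/\varepsilon$ bits for two droop-controlled microgrids with one tie line (Theorem 3), and order $p^2/\varepsilon$ bits for general linear components (Theorem 4).
4. Meshed networks of identical droop-controlled inverters can need order $1/\varepsilon^2$ bits on a line (Theorem 5).

Section II describes the model, Section III develops the conditions, Section IV proves the lower bounds, and Section V concludes.

## II. Description of Microgrid Model

### A. Full-Scale Electromagnetic Model

As in [1], a droop-controlled inverter obeys

$$
\begin{aligned}
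\dot\delta_i&=\omega_i-\omega_o,\\
\tau_i\dot\omega_i&=\omega_o-\omega_i+m_{p,i}(P_{set,i}-P_i),\\
\tau_i\dot v_i&=v_{set}-v_i+m_{q,i}(Q_{set,i}-Q_i),
\end{aligned}\tag{1}
$$

where $P_i$ and $Q_i$ are its output powers. The dynamic phasors of a three-phase line satisfy

$$
L^{abc}_{ik}\dot I^{abc}_{ik}=V_i^{abc}-V_k^{abc}-(R^{abc}_{ik}+j\omega_oL^{abc}_{ik})I^{abc}_{ik},\tag{2}
$$

and impedance loads are described in the same way. Line currents are kept as states. Theorems 3 and 5 use only (1) and (2). Section III allows any finite-dimensional device models.

### B. Networked Small-Signal Model

Linearize at an operating point and divide the states among *components*. A component may be a bus with its upstream line, or a whole microgrid. Algebraic variables are assumed to be eliminated inside the components. Component $i$ then satisfies

$$
\dot x_i=A_ix_i+\sum_{k\sim i}B_{ik}u_{ik},\qquad u_{ik}=C_{ki}x_k .\tag{3}
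$$

The matrix $C_{ki}$ has orthonormal rows. It selects the states of $k$ that act on its neighbor $i$, such as a terminal voltage or a line current. On every edge, $C_{ik}$ and $C_{ki}$ together have at most $p$ rows. Complex matrices are allowed, and the assembled system is $\dot x=Ax$.

The network is *radial* if the graph of components is a tree. A component may be meshed internally, and several lines between the same two components form one edge.

### C. Stability Margin and Distributed Tests

Time is scaled, using a bound known in advance, so that $\|A\|\le1$. Let $\Gamma$ be a piecewise smooth, positively oriented Jordan curve in $|s|\le3$. Let $Z$ be the number of eigenvalues of $A$ inside it, counted with multiplicity.

For a grid-connected network, the *standard contour* bounds the set $\{\operatorname{Re}s\ge0,\ |s|\le2\}$, and the desired count is $Z_0=0$. An islanded network has a zero eigenvalue due to common rotation of the angles. In that case a disc $|s|\le r_0$ is added to the set, and $Z_0=1$.

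The network is *stable with margin* $\varepsilon\in(0,1]$ if

$$
Z=Z_0\quad\text{and}\quad\|(sI-A)^{-1}\|\le1/\varepsilon\ \text{ on the standard contour.}\tag{4}
$$

In the grid-connected case the largest such $\varepsilon$ is the usual distance to instability. Every exponentially stable network has a positive margin. So does every islanded network that is exponentially stable apart from a simple zero eigenvalue, once $r_0$ is small.

In a *distributed test*, each edge carries a bit string. Each component accepts or rejects using only its own matrices and the strings on its edges. The network is accepted if some choice of strings makes every component accept. Components may have names and may know $\Gamma$, the margin, and bounds on size, depth and degree. Local computation is exact and is not charged.

An *$\varepsilon$-test* accepts every network satisfying (4) and no network with an eigenvalue in $\operatorname{Re}s>0$. Its cost is the length of the longest string. The transcript of any deterministic exchange of messages is a valid choice of strings, so the lower bounds cover such exchanges. In the upper bound the components compute the strings themselves.

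## III. Main Result: Distributed Stability Conditions

### A. Reformulation as a Local Count of Modes

Collect the variables of component $i$ in $z_i=(x_i,(u_{ik})_{k\sim i})$, and define

$$
R_i(s)z_i=(sI-A_i)x_i-\sum_{k\sim i}B_{ik}u_{ik}.
$$

Orient each edge. For $e$ directed from $i$ to $k$, put $\sigma_{ie}=-1$, $\sigma_{ke}=1$, and

$$
w_{ie}=(C_{ik}x_i,\,u_{ik}),\qquad w_{ke}=(u_{ki},\,C_{ki}x_k).
$$

The interconnection in (3) says that $w_{ie}=w_{ke}$. Give each edge a Hermitian matrix $\Pi_e(s)$ that is continuous on $\Gamma$. The condition at component $i$ is

$$
\sum_{e\ni i}\sigma_{ie}\Pi_e(s)[w_{ie}]>0\quad\text{whenever } s\in\Gamma,\ R_i(s)z_i=0,\ z_i\ne0.\tag{5}
$$

Suppose $\Pi_e$ is nonsingular on $\Gamma$. Its positive and negative spectral subspaces then have continuous bases, because complex vector bundles over a circle are trivial. Hence

$$
\sigma_{ie}\Pi_e=F_{ie}^HF_{ie}-F_{ke}^HF_{ke},\qquad F_e=\begin{bmatrix}F_{ie}\\F_{ke}\end{bmatrix},
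$$

with $F_e(s)$ square, invertible and continuous. Multiplying one row by a function of modulus one makes the winding number of $\det F_e$ zero. Fix one such factorization for every possible $\Pi_e$, so that both ends use the same one.

Let $D_i(s)$ be the matrix of the map $z_i\mapsto(R_i(s)z_i,(F_{ie}(s)w_{ie})_{e\ni i})$. The *index* of component $i$ is

$$
\nu_i=\operatorname{wind}_\Gamma\det D_i(s).\tag{6}
$$

It depends only on the component and the multipliers on its edges.

**Theorem 1.** *On any graph, suppose (5) holds at every component. Then all indices are defined, $A$ has no eigenvalue on $\Gamma$, and $Z=\sum_i\nu_i$.*

*Proof.* Let $d_i$ be the total input dimension of component $i$, and let $n_+$ count positive eigenvalues. The kernel of $R_i(s)$ has dimension at least $d_i$. By (5) it maps injectively onto a subspace on which $\bigoplus_{e\ni i}\sigma_{ie}\Pi_e$ is positive definite. Therefore

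$$
\sum_{e\ni i}n_+(\sigma_{ie}\Pi_e)\ge d_i .
$$

Summing over $i$ gives $\sum_e\operatorname{rank}\Pi_e$ on the left and the sum of the sizes of the $\Pi_e$ on the right. Equality must hold throughout. Thus each $\Pi_e$ is nonsingular and each $D_i$ is square.

For $t\in[0,1]$, consider the square linear system

$$
R_i(s)z_i=0,\qquad F_{ie}(w_{ie}-t\,w_{ke})=0\qquad\text{for all }i\text{ and all }e=\{i,k\}.
$$

If it had a nonzero solution, summing (5) would give

$$
0<\sum_i\sum_{e=\{i,k\}}\big(\|F_{ie}w_{ie}\|^2-\|F_{ie}w_{ke}\|^2\big)
=(t^2-1)\sum_i\sum_{e=\{i,k\}}\|F_{ie}w_{ke}\|^2\le0 .
$$

So its determinant has no zero on $\Gamma$, and its winding number does not depend on $t$.

At $t=0$ the determinant is $\pm\prod_i\det D_i$. At $t=1$, eliminating the inputs gives $\pm\det(sI-A)\prod_e\det F_e$. The argument principle completes the proof. ∎

### B. Conditions with Short Messages

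A margin $\varepsilon$ suggests sampling $\Gamma$ at about $1/\varepsilon$ points. Three obstacles remain. Rounding errors may accumulate along a feeder. Each sample appears to need $\log(1/\varepsilon)$ digits. The indices may also be large. The next theorem deals with all three.

**Theorem 2.** *Let the network be radial, rooted with depth $h\ge1$ and maximum degree $\Delta$, and let $\|A\|\le1$. Let $\mu:\Gamma\to(0,1]$ be 1-Lipschitz with minimum $\mu_0$. Put $\Lambda=1+\int_\Gamma|ds|/\mu(s)$, and fix $Z_0\in\{0,1\}$. There is a protocol in which each component sends its parent one message of*

$$
O\Big(p^2\Lambda\log\big(1+\min\{h,\Delta/\mu_0\}\big)+p^2\log(2\Delta/\mu_0)\Big)\tag{7}
$$

*bits, with an absolute implied constant, such that:*

*(a) if it accepts, then $A$ has no eigenvalue on $\Gamma$ and $Z=Z_0$;*

*(b) it accepts whenever $Z=Z_0$ and $\|(sI-A)^{-1}\|\le1/\mu(s)$ on $\Gamma$.*

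*In particular, there is an $\varepsilon$-test of cost $O(p^2/\varepsilon)$ for two components, and of cost $O(p^2\varepsilon^{-1}\log(2\Delta/\varepsilon))$ for all radial networks.*

*Proof.* **Step 1: finitely many inequalities.** Choose $\lceil4\Lambda\rceil$ points $s_\ell$ around $\Gamma$ so that $\int|ds|/\mu\le1/4$ between consecutive points. Along each such arc, $\mu$ changes by a factor of at most $e^{1/4}$. The arc is therefore shorter than $\mu/3$, with $\mu$ evaluated at either end.

At one sample point, with $\ell$ suppressed, define

$$
|z_i|^2=\|x_i\|^2+\frac1\Delta\sum_k\|u_{ik}\|^2,\qquad
\Phi_i=\|R_iz_i\|^2-\frac{\mu^2}{4}|z_i|^2,\qquad
W_i=\|R_iz_i\|^2+\mu^2|z_i|^2 .
$$

The stability conditions are the linear matrix inequalities

$$
\Phi_i(z_i)+\sum_{e\ni i}\sigma_{ie}\Pi_e[w_{ie}]\ge0\quad\text{for all }z_i,\tag{8}
$$

one for each component and sample.

Let $s$ lie on an arc adjacent to $s_\ell$, and let $R_i(s)z_i=0$ with $z_i\neq0$. Then $R_i(s_\ell)z_i=(s_\ell-s)x_i$, so $\Phi_i(z_i)<0$. The multipliers at both ends of the arc therefore satisfy (5) at $s$. Interpolating them linearly in arc length gives (5) on all of $\Gamma$.

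**Step 2: the protocol.** Direct each edge toward the root and name it after its child $c$. Write $w_c$ for its signals. At each sample, component $c$ computes the Hermitian form

$$
J_c[w]=\min\Big\{\Phi_c(z_c)+\sum_{c'\text{ child of }c}\Pi_{c'}[w_{c'}]\ :\ w_c=w\Big\}.\tag{9}
$$

It sends a rounded matrix $\Pi_c=J_c-E_c$ with $E_c\succeq0$, so (8) holds at $c$. It also sends the sum of the indices in its subtree $T_c$. The root checks (8) and checks that the total index is $Z_0$.

A component rejects if any required quantity is undefined or lies outside the coding ranges given below. Theorem 1 now proves (a). For the rest of the proof, assume the hypotheses of (b).

**Step 3: the error budget.** Call a family $(z_i)$ *consistent* if it satisfies the interconnection equations among its members. For a consistent family on the whole tree,

$$
\mu^2\sum_i|z_i|^2\le2\mu^2\|x\|^2\le2\|(sI-A)x\|^2=2\sum_i\|R_iz_i\|^2 .
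$$

It follows that $\sum_i\Phi_i\ge\frac16\sum_iW_i$.

Put $W^c=\sum_{i\in T_c}W_i$. The rounding in Step 4 will ensure that

$$
\sum_{c'\in T_c\setminus\{c\}}E_{c'}[w_{c'}]\le\tfrac1{12}W^c\tag{10}
$$

for every $c$ and every consistent family on $T_c$. Define

$$
\Psi^c=\sum_{i\in T_c}\Phi_i-\sum_{c'\in T_c\setminus\{c\}}E_{c'}[w_{c'}].
$$

Then $|\Psi^c|\le W^c$. A consistent family on $T_c$ with $w_c=0$ extends by zero to the whole tree. On such families, $\Psi^c\ge W^c/12$.

By induction from the leaves, the minimum (9) exists and equals the minimum of $\Psi^c$ over consistent families with $w_c=w$. At the root, the same inequality on the whole tree proves (8).

Let $K_c[w]$ be the minimum of $W^c$ over consistent families with $w_c=w$, attained at $z^0$. Any other such family is $z^0+z^1$, where $z^1$ has $w_c=0$. Since $|\Psi^c|\le W^c$,

$$
\Psi^c(z^0+z^1)\ge-K_c[w]-2\sqrt{K_c[w]\,W^c(z^1)}+\tfrac1{12}W^c(z^1)\ge-13K_c[w].
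$$

Also $\Psi^c(z^0)\le K_c[w]$. This proves the first of the bounds

$$
-13K_c\preceq J_c\preceq K_c,\qquad
\frac{\mu^2}{\Delta}I\preceq K_c\preceq18I,\qquad
\tfrac12K_c^{\ell}\preceq K_c^{\ell+1}\preceq2K_c^{\ell}.\tag{11}
$$

The lower bound on $K_c$ holds because $|z_c|^2\ge\|w_c\|^2/\Delta$. For the upper bound, let $i$ be the parent and write $w=(y,u)$. Take $x_c=C_{ci}^Hy$, $x_i=C_{ic}^Hu$, and all other states zero. Then use $\|sI-A\|\le4$ and $\mu\le1$.

For the last bound, Step 1 gives

$$
W_i^{\ell+1}\le2\|R_i(s_\ell)z_i\|^2+\big(\tfrac29+e^{1/2}\big)\mu(s_\ell)^2|z_i|^2\le2W_i^\ell,
$$

and the same holds with the two samples exchanged.

**Step 4: coding the matrices.** Suppose both ends of an edge know $M\succ0$, and $-aM\preceq X\preceq aM$. A ball of radius $a$ in a real normed space of dimension at most $p^2$ has a $\beta/2$-net with at most $(1+4a/\beta)^{p^2}$ points. Apply this to $M^{-1/2}XM^{-1/2}$ in the operator norm, and subtract $(\beta/2)I$ from the chosen point. Thus $O(p^2\log(2+a/\beta))$ bits specify a matrix $\hat X$ with

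$$
X-\beta M\preceq\hat X\preceq X .
$$

*Fixed scale, used when $h>\Delta/\mu_0$.* Round $J_c$ with $M=I$ and $\beta=\mu^2/(12\Delta)$. The edges inside $T_c$ satisfy $\sum\|w_{c'}\|^2\le\Delta\sum_{i\in T_c}\|x_i\|^2$, which gives (10). By (11), each sample costs $O(p^2\log(2\Delta/\mu_0))$ bits.

*Moving scale, used otherwise.* Put $\beta=1/(12h)$. Component $c$ also sends a scale matrix $M_c$. It first computes $K_c'$ by (9), with $W_c$ and $M_{c'}$ in place of $\Phi_c$ and $\Pi_{c'}$. It then chooses $M_c$ with

$$
(1-\beta)K_c'\preceq M_c\preceq K_c' .
$$

Since $(1-\beta)^h\ge1/2$, induction gives $K_c/2\preceq M_c\preceq K_c'\preceq K_c$.

By (11), $K_c'$ lies between $1/4$ and $4$ times the scale matrix of the preceding sample. Relative to that known matrix, $M_c$ costs $O(p^2\log(1+h))$ bits. The first sample is coded relative to $I$ and costs $O(p^2\log(2\Delta/\mu_0))$ bits.

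Next, $-26M_c\preceq J_c\preceq26M_c$. Rounding $J_c$ with $0\preceq E_c\preceq\beta M_c$ costs another $O(p^2\log(1+h))$ bits. Finally, $E_{c'}[w_{c'}]\le\beta W^{c'}$, and each component lies in at most $h$ subtrees $T_{c'}$ with $c'$ not the root. Hence (10) holds.

**Step 5: coding the indices.** Let $\nu^c$ be the sum of the indices in $T_c$. Regard $T_c$ as one component. Summing (5) over its members shows that it satisfies (5). Applying Theorem 1 to both descriptions of the network shows that its index is $\nu^c$.

Now replace $T_c$ by any component, of any order, that has the same signal dimensions and satisfies (5) with the same multiplier $\Pi_c(s)$. Call its index $\nu$. By Theorem 1, the new network has $Z-\nu^c+\nu$ modes inside $\Gamma$. This number is nonnegative, so $\nu\ge\nu^c-Z$.

There is therefore a least such index $\nu^*$. It depends only on data known at both ends of the edge, and

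$$
0\le\nu^c-\nu^*\le Z\le1 .
$$

One bit conveys $\nu^c$ exactly. Theorem 1 shows that the root finds the total $Z_0$ and accepts. Adding the costs gives (7). ∎

The offset $\nu^*$ is shown to exist, but no formula for it is given. An explicit alternative is to send $\nu^c$ modulo $n+1$, where $n$ bounds the total number of states. This adds $\lceil\log_2(n+1)\rceil$ bits.

Each message depends only on the subtree below it. After a local change, only the path from that component to the root is recomputed. If the changed component is the root, it decides alone, and (a) and (b) still hold. Local re-verification, a main motivation of [1], is thus retained.

Slow modes need not be expensive. Suppose an islanded network satisfies $\|(sI-A)^{-1}\|\le1/(\zeta|s|)$ on the standard contour, where $\zeta\le1/2$ plays the role of a damping ratio and $r_0\le1$. Taking $\mu(s)=\zeta|s|$ gives $\Lambda=O(\zeta^{-1}\log(2/r_0))$.

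### C. The Time-Periodic Unbalanced Model

Under unbalance the instantaneous powers oscillate, so the exact operating point is a periodic orbit. Let $\omega$ be its frequency. Suppose the linearization has the form (3) with continuous periodic $A_i(t)$ and $B_{ik}(t)$, constant $C_{ik}$, and $\|A(t)\|\le1$.

The Floquet exponents are the eigenvalues of $\mathcal H=A(t)-d/dt$ on square-integrable periodic functions. They repeat with period $j\omega$. Let $\Gamma$ bound the rectangle $0\le\operatorname{Re}s\le2$, $|\operatorname{Im}s|\le\omega/2$. In the islanded case, add a disc of radius $r_0<\omega/2$ about zero. Define $Z$ and the margin by (4), with $\mathcal H$ in place of $A$.

**Corollary 1.** *For a radial network of this form there is a one-pass protocol whose message length depends only on $p,\Delta,\omega,\varepsilon$. It accepts every network that is stable with margin $\varepsilon$. It accepts only if $Z=Z_0$ and no Floquet exponent lies on $\Gamma$.*

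*Proof.* Let $\hat A$ be the compression of $\mathcal H$ to harmonics of order at most $n_H$. It has the form (3) on the same tree, with $(2n_H+1)p$ in place of $p$. Choose $n_H$ so that $n_H\omega-1\ge9/\varepsilon$.

Split $A(t)$ into four blocks according to retained and discarded harmonics. Form $\mathcal H_\theta$ by multiplying the three blocks that involve discarded harmonics by $\theta\in[0,1]$. For $s\in\Gamma$, the discarded diagonal block of $sI-\mathcal H_\theta$ has an inverse of norm at most $\varepsilon/9$. Its Schur complement therefore differs from $sI-\hat A$ by at most $\varepsilon/9$ in norm.

After rescaling time, apply Theorem 2 to $\hat A$ with $\mu=\varepsilon/2$. At $\theta=1$, the inverse of the Schur complement is a compression of $(sI-\mathcal H)^{-1}$. Margin $\varepsilon$ thus implies $\|(sI-\hat A)^{-1}\|\le2/\varepsilon$ on $\Gamma$.

Conversely, if the protocol accepts, summing (8) gives $\|(s_\ell I-\hat A)x\|\ge\mu\|x\|/2$. The arcs have length at most $\mu/4$, so $\|(sI-\hat A)^{-1}\|\le8/\varepsilon$ on $\Gamma$.

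In either case $sI-\mathcal H_\theta$ is invertible on $\Gamma$ for every $\theta$. Its Riesz projection has constant rank, so $\mathcal H$ and $\hat A$ have the same count inside $\Gamma$. Both claims follow. ∎

## IV. Lower Bounds on Communication

The lower bounds rest on one observation. Suppose two accepted networks carry the same strings across a cut. Then the two networks obtained by exchanging their halves are also accepted.

Every example below has $\|A\|=O(1)$. A constant change of time unit restores $\|A\|\le1$ and affects only constants.

Margins will be estimated as follows. If $A=A_0+UV$ and $\mathcal R=(sI-A_0)^{-1}$, then

$$
(sI-A)^{-1}=\mathcal R+\mathcal RU(I-V\mathcal RU)^{-1}V\mathcal R.\tag{12}
$$

This is $O(1/\eta)$ whenever $\mathcal R=O(1/\eta)$, both $\mathcal RU$ and $V\mathcal R$ are $O(\eta^{-1/2})$, and $(I-V\mathcal RU)^{-1}=O(1)$.

The droop examples are islanded, balanced and unloaded, with unit voltages and equal angles. Before the change of time unit, take $\omega_o=1$ and $r_0=1/10$. A line of *strength* $b$ has $R=X=1/b$.

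It suffices to treat $m_q=0$ with the voltage states omitted. Restoring those states makes $A$ block triangular with an extra stable block, which changes the margin by at most a constant factor. By continuity, the conclusions then hold for sufficiently small $m_q>0$.

By (2), a line carries active power $b(\delta_i-\delta_k)/(s^2+2s+2)$. Define

$$
q_\tau(s)=s(1+\tau s)(s^2+2s+2),\qquad
\kappa_\tau=2+\frac2{(1+2\tau)^2},\qquad
\omega_\tau^2=\frac2{1+2\tau}.\tag{13}
$$

An inverter connected to a stiff bus has characteristic polynomial $q_\tau+\kappa$, where $\kappa=m_pb$. By Routh's test, it is stable exactly when $0<\kappa<\kappa_\tau$. At $\kappa=\kappa_\tau$ it has simple roots $\pm j\omega_\tau$ and two stable roots.

For $\tau=1$ one finds $\kappa_1=20/9$ and $\operatorname{Re}q_1'(j\omega_1)=-4$. A simple root moves with velocity $-1/q_\tau'$ as $\kappa$ increases. Near $\tau=1$, the critical roots therefore cross the axis to the right at nonzero speed.

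### A. Two Microgrids and One Tie Line

**Theorem 3.** *There is $c>0$ such that, for all small $\varepsilon$, every $\varepsilon$-test for two radial droop-controlled microgrids (1)–(2) joined by one tie line sends at least $c/\varepsilon$ bits across that line in the worst case. The same holds for interactive randomized protocols with error probability at most $1/3$. Here $r_0$ is a fixed constant, and per-unit states are weighted by the square roots of the ratings.*

In the construction, two inverters tuned to the same frequency oscillate against each other across the tie. The owners must find out whether they have a frequency in common.

*Proof.* **Step 1: the family.** Each microgrid has a hub inverter with $\tau=m_p=1$. The hubs are joined by a tie of strength $5/9$. Put

$$
H(s)=\left(q_1(s)I+\frac59\begin{bmatrix}1&-1\\-1&1\end{bmatrix}\right)^{-1}.
$$

Its eigenvalues are $H_+=1/q_1$ and $H_-=1/(q_1+10/9)$, and its diagonal entries are $(H_++H_-)/2$. Define

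$$
\gamma_\pm(\tau)=\kappa_\tau H_\pm(j\omega_\tau)/q_\tau'(j\omega_\tau).
$$

At $\tau=1$, $\gamma_+=-1/q_1'(j\omega_1)$ and $\gamma_-=2\gamma_+$. Fix a short closed interval around $\tau=1$ on which

$$
0<\operatorname{Re}\gamma_+<\operatorname{Re}\gamma_- .
$$

Let $n$ be a multiple of four. Choose $3n$ time constants $\tau^{(k)}$ across this interval so that the frequencies $\Omega_k=\omega_{\tau^{(k)}}$ increase in equal steps. Put $\eta=c_1/n$, where the small constant $c_1$ is chosen later. In Steps 2 to 4, implied constants depend on neither $n$ nor $c_1$.

A *unit of type $k$* is an inverter with time constant $\tau^{(k)}$, joined to a hub by its own line, with $m_pb=\kappa^{(k)}$. By the implicit function theorem, $\kappa^{(k)}$ can be chosen so that its critical root $\lambda_k=j\Omega_k+O(\eta)$ satisfies

$$
\operatorname{Re}\lambda_k=-\tfrac\eta4\operatorname{Re}(\gamma_++3\gamma_-).\tag{14}
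$$

Here and below, $\gamma_\pm$ are evaluated at $\tau^{(k)}$.

For $1\le i\le n$ let $\varphi_i=\min\{1,4i/n,4(n+1-i)/n\}$. The set $\mathcal I=\{i:\varphi_i=1\}$ has at least $n/2$ elements. Given $S,S'\subseteq\mathcal I$, attach to each hub one unit for each $i$, with rating and line strength $\eta\varphi_i$:

- In the first microgrid, its type is $3i$ if $i\in S$, and $3i-1$ otherwise.
- In the second microgrid, its type is $3i$ if $i\in S'$, and $3i-2$ otherwise.

The microgrids share a type exactly when $S\cap S'\neq\emptyset$. In the weighted states, each coupling between a unit and its hub is $O(\sqrt\eta)$. Hence $\|A\|=O(1+\sqrt{n\eta})=O(1)$.

Let $A_0$ be $A$ with these couplings removed, and let $\mathcal D$ be the closed region bounded by $\Gamma$. The two hubs and the tie have characteristic polynomial $s(1+s)(q_1+10/9)$. The only eigenvalue of $A_0$ in $\mathcal D$ is therefore a simple zero.

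Put $f_k=q_{\tau^{(k)}}/(q_{\tau^{(k)}}+\kappa^{(k)})$. Let $g_1$ and $g_2$ be the sums of $\eta\varphi_if_k$ over the units of the two microgrids. Eliminating the units gives

$$
\det(sI-A)=\det(sI-A_0)\,\chi(s),\qquad \chi=\det\big(I+H\operatorname{diag}(g_1,g_2)\big).\tag{15}
$$

For $s\in\mathcal D$ with $|s|\le1/2$, one has $f_k=O(|s|)$ and $H=O(1/|s|)$. There $\chi$ is analytic and equals $1+O(c_1)$. On the rest of $\mathcal D$, $H=O(1)$ and $\operatorname{Re}s\ge0$. By conjugate symmetry, assume $\operatorname{Im}s\ge0$.

**Step 2: only the nearest type matters.** Let $k$ minimize $|\operatorname{Im}s-\Omega_k|$. The claim is that all other types together contribute $O(c_1)$ to each of $g_1$ and $g_2$.

Fix one microgrid. Its $i$th unit contributes $\eta a_i/(s-\lambda)+O(\eta)$, where $\lambda$ is its critical root and $a_i$ is $\varphi_i$ times the residue there. Put $a_i=0$ for all other integers $i$. The residues vary smoothly with the parameters, and $\varphi_i$ tapers at both ends. Hence

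$$
|a_i-a_{i'}|=O(|i-i'|/n)\quad\text{for all integers }i,i'.
$$

Extend the numbers $\Omega_{3i-1}$ to an arithmetic progression over all integers $i$. Its step $d$ is of order $1/n$. Let $i_0$ index the term nearest to $\operatorname{Im}s$.

If $|i_0|>2n$, every fraction $a_i/(s-\lambda)$ is $O(1)$, and their sum is $O(n)$. Otherwise write $\xi=\operatorname{Re}s$. For $i=i_0+m$ with $2\le|m|\le3n$, the $i$th fraction, taken as zero when there is no such unit, equals

$$
\frac{a_{i_0}}{\xi-jmd}+O(1)+O(n/m^2).
$$

Pairing $m$ with $-m$ bounds the sum of the leading terms by

$$
|a_{i_0}|\sum_{m\ge1}\frac{2\xi}{\xi^2+m^2d^2}\le\frac{\pi|a_{i_0}|}{d}=O(n).
$$

The errors also sum to $O(n)$. Each single fraction is $O(n)$ unless it has $|m|\le1$ and type $k$. The sum over all types other than $k$ is therefore $O(n)$. Multiplying by $\eta$ proves the claim.

By (14), $|s-\lambda_k|$ is at least a constant times $\eta$. The residue of $f_k$ at $\lambda_k$ is $-\kappa^{(k)}/q_{\tau^{(k)}}'(\lambda_k)$. Thus $\eta f_k=O(1)$ and

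$$
\eta f_kH_\pm=-\frac{\eta\gamma_\pm}{s-\lambda_k}+O(\eta).\tag{16}
$$

**Step 3: disjoint sets give a margin.** If type $k$ is absent, then $\chi=1+O(c_1)$. If it occurs once, with weight $\varphi$, then (16) gives

$$
\chi=\frac{s-\lambda_k'}{s-\lambda_k}+O(c_1),\qquad
\lambda_k'=\lambda_k+\tfrac12\eta\varphi(\gamma_++\gamma_-).
$$

By (14), $\operatorname{Re}\lambda_k'\le-\frac\eta4\operatorname{Re}(\gamma_--\gamma_+)$. Also $|\lambda_k'-\lambda_k|=O(\eta)$. The fraction is therefore bounded away from zero on $\operatorname{Re}s\ge0$.

For small $c_1$, it follows that $|\chi|$ is bounded below on $\mathcal D$, uniformly in $n$. By (15), $Z=1$.

Now apply (12) on $\Gamma$. The four coupling signals are the two hub angles and the two total unit powers. Here $\mathcal R=O(1/\eta)$, and

$$
\|\mathcal RU\|^2+\|V\mathcal R\|^2=O\Big(1+\eta\Big(\eta^{-2}+\sum_{m\ge1}n^2/m^2\Big)\Big)=O(1/\eta).
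$$

The $4\times4$ matrix $I-V\mathcal RU$ has bounded entries and determinant $\chi$, so its inverse is bounded. The margin is at least a constant times $\eta$.

**Step 4: intersecting sets give instability.** Suppose type $k$ occurs on both sides. For $s$ as in Step 2,

$$
\chi=\Big(1-\frac{\eta\gamma_+}{s-\lambda_k}\Big)\Big(1-\frac{\eta\gamma_-}{s-\lambda_k}\Big)+O(c_1).
$$

The product vanishes at $\lambda_k+\eta\gamma_-$, whose real part is $\frac\eta4\operatorname{Re}(\gamma_--\gamma_+)>0$. Take the circle about this point whose radius is half that real part. On it, the product is bounded away from zero. For small $c_1$, Rouché's theorem gives a zero of $\chi$ inside the circle. By (15), this is a growing mode.

**Step 5: counting.** Fix $c_1$. Take $n$ of order $1/\varepsilon$ such that the margin in Step 3 is at least $\varepsilon$. All pairs $(S,\mathcal I\setminus S)$ must be accepted.

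Two different such pairs cannot use the same string, because one of the two mixed pairs intersects. At least $2^{n/2}$ strings are needed.

A randomized protocol would decide whether two subsets of $\mathcal I$ are disjoint. With error probability at most $1/3$, that requires a number of bits proportional to $|\mathcal I|$ [18]. ∎

In this family, changing each droop gain by a fraction of at most $t$ changes $A$ by $O(t)$ and preserves its zero eigenvalue. Consider any test that uses $B$ bits, with $B$ large, and never accepts a growing mode. It must reject some microgrid that would stay stable under all gain changes of relative size $c'/B$, for a constant $c'>0$. No choice of Lyapunov function or multiplier removes this conservativeness.

### B. Dependence on the Number of Shared Signals

**Theorem 4.** *There is $c>0$ such that, for $p\ge8$ and all small $\varepsilon$, every $\varepsilon$-test for two general real linear components (3), with $Z_0=0$, has cost at least $cp^2/\varepsilon$.*

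*Proof.* Let $m=2\lfloor p/8\rfloor$. Complex components sharing $2m$ signals are constructed. Separating real and imaginary parts doubles this number and preserves stability and margin.

There is a family of orthogonal projections of rank $m/2$ on $\mathbb C^m$, of size at least $2^{c_0m^2}$ for an absolute $c_0>0$, whose distinct members satisfy

$$
\operatorname{tr}P(I-P')\ge m/8.\tag{17}
$$

To see this, conjugate $P'$ by a Haar unitary. The trace has mean $m/4$ and is $\sqrt{2m}$-Lipschitz in that unitary. An $L$-Lipschitz function on the unitary group falls $t$ below its mean with probability at most $\exp(-(m-2)t^2/(24L^2))$ [19, Thm. 5.17]. Greedy selection gives the family. For $m=2$, use a projection and its complement.

Put $d=c_1/n$ and $\eta=c_1d$, with $c_1$ small, and define

$$
f_2(s)=\frac{d^2}{(s+d)^2},\qquad f_1(s)=\frac{16\eta}{s+\eta}f_2(s).
$$

For lists $(P_k)$ and $(P_k')$ from the family, connect in positive feedback the components

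$$
g_1(s)=\sum_{k=1}^nf_1(s-jk/n)P_k,\qquad g_2(s)=\sum_{k=1}^nf_2(s-jk/n)(I-P_k').
$$

Realize each term as a cascade of first-order stages on $\mathbb C^m$, with gain $d$ between stages. Use input and output gains $\sqrt\eta$ and $16\sqrt\eta$ for $g_1$, and $\sqrt d$ and $\sqrt d$ for $g_2$. Then $\|A\|=O(1)$.

On $\operatorname{Re}s\ge0$, the term with $k/n$ nearest to $\operatorname{Im}s$ is $O(1)$, and the others sum to $O(c_1^2)$. If the lists agree, the product of the two nearest terms vanishes. Hence $g_1g_2=O(c_1^2)$, and the loop is stable for small $c_1$. Each cascade has resolvent $O(1/|s-jk/n+\eta|)$, so (12) gives a margin of order $\eta$, uniformly in $m$.

Suppose instead that $P_k\ne P_k'$. Let $s_0=jk/n-\eta$. On the circle $|s-s_0|=32\eta$,

$$
g_1g_2=\frac{16\eta}{s-s_0}P_k(I-P_k')+O(c_1),
$$

and the first term has norm at most $1/2$. So $\log\det(I-g_1g_2)$ is single-valued on the circle.

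The open loop has $m$ eigenvalues inside the circle, all at $s_0$. The closed loop therefore also has $m$. By the argument principle, their displacements from $s_0$ sum to

$$
-\frac1{2\pi j}\oint\log\det(I-g_1g_2)\,ds=16\eta\operatorname{tr}P_k(I-P_k')+O(c_1m\eta).
$$

By (17), the real part of this sum exceeds $m\eta$ for small $c_1$. Some eigenvalue thus has positive real part.

Consequently each of the at least $2^{c_0m^2n}$ lists needs its own string. Taking $n$ of order $1/\varepsilon$ completes the proof. ∎

### C. Effect of Meshing

**Theorem 5.** *There is $c>0$ such that, for all small $\varepsilon$, every $\varepsilon$-test for meshed networks of $O(1/\varepsilon^2)$ identical droop-controlled inverters sends at least $c/\varepsilon^2$ bits on some line in the worst case. Here each bus is a component, $r_0$ is a fixed constant, and line currents are divided by the square roots of the line strengths.*

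On a radial network of the same size, with $p$ bounded, Theorem 2 needs only $O(\varepsilon^{-1}\log(2/\varepsilon))$ bits.

*Proof.* Take two groups of $k$ inverters with $\tau=m_p=1$. Join corresponding inverters by $k$ ties of strength $1/2$. Assign the current of each line to one of its ends.

Given graphs $G,G'$ on $k$ vertices, connect the first group along $G$ and the second along the complement of $G'$. These lines have strength $2a/k$, where $a=11/9-1/(4\sqrt k)$.

Write $\mathcal L_G$ for the Laplacian of $G$ and $\mathcal L_*$ for that of the complete graph. In sum and difference coordinates, the weighted Laplacian of the network is

$$
\mathcal L=\begin{bmatrix}X&Y\\Y&X+I\end{bmatrix},\qquad
X=\frac ak(\mathcal L_*+\mathcal L_G-\mathcal L_{G'}),\qquad
Y=\frac ak(\mathcal L_G+\mathcal L_{G'}-\mathcal L_*).
$$

A singular value decomposition of the weighted incidence matrix splits $A$ orthogonally into bounded blocks of size at most four. Each nonzero eigenvalue $\lambda$ of $\mathcal L$ gives a block with characteristic polynomial $q_1+\lambda$. Each zero eigenvalue gives $s(1+s)$, and each independent loop gives $s^2+2s+2$.

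For independent random signs and Hermitian $k\times k$ matrices $M_e$, the norm of $\sum_e\pm M_e$ exceeds $t$ with probability at most $2k\exp(-t^2/(2\|\sum_eM_e^2\|))$ [20, Thm. 1.2]. Take $M_e$ to be half the Laplacian of edge $e$. It follows that at least half of all graphs satisfy

$$
\|\mathcal L_G-\mathcal L_*/2\|\le\sqrt{k\ln(4k)}.
$$

For large $k$, greedy selection among these gives $2^{c_0k^2}$ graphs, for an absolute $c_0>0$, that differ pairwise in at least $k^2/20$ edges.

Let $G=G'$ belong to this family. The eigenvalues of $\mathcal L$ are $0$, $1$, and numbers $a+\frac12\pm\sqrt{\frac14+y^2}$ with $y^2\le\|Y\|^2=O(\log k/k)$. For large $k$, all nonzero eigenvalues lie in $[1,\,20/9-1/(8\sqrt k)]$.

The critical roots cross the axis at nonzero speed, and $|q_1|<1/2$ on $|s|\le1/10$. So $|q_1+\lambda|$ is at least a constant times $k^{-1/2}$ on $\Gamma$. Cramer's rule in each block gives a margin of this order.

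If $G\ne G'$, comparison with the Frobenius norm gives $\|\mathcal L_G-\mathcal L_{G'}\|\ge\sqrt{k/10}$. For one of the two orderings of the graphs,

$$
\lambda_{\max}(\mathcal L)\ge1+\lambda_{\max}(X)\ge1+a+\frac{a}{\sqrt{10k}}>\frac{20}9 .
$$

That mixed network has a growing mode.

Different graphs in the family therefore need different tuples of strings on the $k$ ties. Some tie carries a number of bits proportional to $k$. Taking $k$ of order $1/\varepsilon^2$ completes the proof. ∎

## V. Conclusion

On a radial network, distributed conditions can accept every design with a prescribed resolvent margin. For bounded degree, the messages do not grow with the number of buses. For two general linear components sharing $p$ signals, the worst-case cost has exact order $p^2/\varepsilon$. For two droop-controlled microgrids with one tie line, it has exact order $1/\varepsilon$. Conditions that exchange a fixed number of bits are therefore necessarily conservative.

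The lower bounds use specially tuned networks, and a typical feeder may need far less. Two questions remain open: whether deep radial networks need the logarithmic factor in (7), and what the exact cost is on meshed networks.
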